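# Fréchet random forests of maximal trees are consistent for infinite-dimensional predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

Fréchet random forests handle predictors such as curves and images by splitting each node according to the nearer of two representatives. Forests are normally made of maximal trees, with one observation per leaf, whereas consistency theorems for metric predictors rely on averaging many observations in each cell. In this paper, we study forests of maximal trees with randomly drawn representatives, grown on the whole sample or on bootstrap samples. For one Gaussian predictor in a Hilbert space, we prove that the forest is consistent for all response distributions if and only if the predictor is infinite-dimensional. No condition is placed on the eigenvalues or on the regression function, and the output may lie in any bounded Polish metric space. The result extends to smooth log-concave predictors and to their bounded smooth perturbations. In dimension $d$, the variance which survives aggregation is positive but exponentially small in $d$. For Gaussian predictors with polynomially decreasing eigenvalues, the forest attains the pointwise minimax rate without any smoothing parameter, even when it interpolates the data.

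## 1 Introduction

A random forest (Breiman, 2001) aggregates randomized trees which are left unpruned. Each tree reproduces the noise of its learning sample, and the aggregation is expected to remove this noise. This is why the method needs no bandwidth, and it is also the part of the method which is least understood.

Capitaine, Bigot, Thiébaut and Genuer (2019) extended random forests to inputs and outputs lying in metric spaces, with curves as the main example. In their Fréchet trees, a split is given by two representatives, and each input is sent to the nearer one. Predictions are aggregated by a Fréchet mean. In the extremely randomized version, the representatives are drawn at random from the node. Haghiri et al. (2018) use the same random splits for regression in their comparison-based forests, which they run without subsampling.

The theory of these methods concerns Euclidean inputs and trees that are stopped early. Capitaine et al. (2019) treat regressograms on $\mathbb R^p$ and purely random trees on $[0,1]$. Haghiri et al. (2018) treat a truncated tree on a cube, with representatives drawn from the true distribution. Later results for metric outputs (Qiu et al., 2024; Bulté and Sørensen, 2024) also assume Euclidean inputs. For general metric inputs, consistent rules were given by Hanneke et al. (2021), Györfi and Weiss (2021) and Tsir Cohen and Kontorovich (2022). These rules use partitions with far fewer cells than observations.

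For maximal trees without subsampling, the known results go in two directions. On one hand, Lin and Jeon (2006), Tang et al. (2018) and Chetverikov et al. (2026) prove inconsistency for several kinds of deep forests. On the other hand, Arnould et al. (2023) prove that interpolating median forests are consistent for a uniform input on $[0,1]^d$, $d\geq2$, thanks to the random choice of the splitting coordinate. Their work is the closest to ours. Its mechanism is not available when the input is a single curve, since there is then no coordinate to choose.

We show that the geometry of curves provides another mechanism, and our contributions are three-fold. First, forests of maximal trees with random representatives are consistent for a class of infinite-dimensional inputs which contains every Gaussian law of infinite rank. Second, with one finite-dimensional input they are inconsistent, although the remaining variance decreases exponentially with the dimension. Third, for Gaussian inputs such as Brownian motion they attain the pointwise minimax rate adaptively. To our knowledge, these are the first consistency results for an interpolating forest with functional predictors. By comparison, minimum norm linear interpolation with a fixed Gaussian design is consistent only for a narrow range of spectra (Bartlett et al., 2020).

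The idea of the proof is as follows. The leaf of a point is determined by about $\log n$ representatives. Translating all of them by a small vector hardly changes their law. In $k$ fixed directions, the translations for which this holds are eventually larger than the leaf itself. The forest therefore averages each tree over its own translates. The sharp Young inequality then shows that the weights are spread over a number of observations which is exponential in $k$.

We define the trees in Section 2 and the forests in Section 3. Section 4 contains the results and Section 5 discusses their scope. The proofs are given in Appendices A to C.

## 2 Maximal Fréchet trees

Let $(X_1,Y_1),\ldots,(X_n,Y_n)$ and $(X,Y)$ be i.i.d. in $\mathcal X\times\mathcal Y$. The input space $\mathcal X=\mathcal X_1\times\cdots\times\mathcal X_p$ is a product of real separable Hilbert spaces, with $\|x\|^2=\sum_j\|x^{(j)}\|^2$. Thus an input variable may be a square integrable curve, an image or a scalar. The output space $(\mathcal Y,d_{\mathcal Y})$ is complete and separable, with finite diameter $D$. We denote by $\mu$ the law of $X$.

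### 2.1 Splitting rule

Consider a node containing at least two observations. We draw a variable $j$ uniformly in $\{1,\ldots,p\}$, and an ordered pair $(c_1,c_2)$ uniformly among the pairs of distinct observed inputs of the node. A point $x$ goes to the left child if

$$\|x^{(j)}-c_1^{(j)}\|\leq\|x^{(j)}-c_2^{(j)}\|,$$

and to the right child otherwise. This is the extremely randomized rule of Capitaine et al. (2019) with $\texttt{mtry}=\texttt{ntry}=1$.

### 2.2 Tree building and prediction

Nodes are split for as long as possible. Under the assumptions below, two observations differ almost surely in every variable, so each leaf contains exactly one observation. We denote by $I(x)$ the index of the observation in the leaf of $x$. The tree predicts $Y_{I(x)}$. Stopping at nodes whose outputs are all equal would give the same prediction.

## 3 Fréchet random forests

### 3.1 An aggregation of maximal trees

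The forest is made of $q$ trees, independent given the sample. We consider two versions, and all our theorems hold for both. In the first, every tree uses the whole sample. In the second, every tree uses its own bootstrap sample, in which repeated observations count once.

Let $W_i(x)$ be the proportion of trees for which $I(x)=i$. The prediction is the Fréchet mean of the tree predictions,

$$F_n(x)\in\operatorname*{arg\,min}_{y\in\mathcal Y}\ r_n(x,y),\qquad r_n(x,y)=\sum_{i=1}^nW_i(x)\,d_{\mathcal Y}^2(Y_i,y).$$

For Theorem 1, any measurable $F_n$ which minimizes $r_n$ up to $1/n$ may be used, so Fréchet means need neither exist nor be unique. Without the bootstrap, the exact minimizer interpolates: $F_n(X_i)=Y_i$.

### 3.2 Collision probability

Let $I$ and $I'$ correspond to two trees of the forest. We define

$$\kappa_n=\mathbb P\big(I(X)=I'(X)\big),\qquad\text{so that}\qquad \mathbb E\sum_{i=1}^nW_i(X)^2=\frac1q+\Big(1-\frac1q\Big)\kappa_n. \tag{1}$$

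As in Lin and Jeon (2006), the sum of squared weights measures the fraction of the noise variance which survives aggregation.

## 4 Theory

We first give the assumptions and recall the inequalities that we use. We then state the consistency theorem, its converse and the rate of convergence.

### 4.1 Problem

The point risk is $r(x,y)=\mathbb E[d_{\mathcal Y}^2(Y,y)\mid X=x]$. The global risk of a mapping $\phi$ and the Bayes risk are

$$R(\phi)=\int r(x,\phi(x))\,\mu(dx),\qquad R^*=\int\inf_y r(x,y)\,\mu(dx).$$

The forest is consistent if $\mathbb E R(F_n)\to R^*$.

A probability measure on $\mathcal X$ is log-concave if all its finite-dimensional projections are. Its norm then has moments of all orders (Borell, 1974). We use the following properties, which concern only the law of the input.

**P1.** There are a log-concave probability measure $\nu$ and a constant $M$ such that $M^{-1}\nu\leq\mu\leq M\nu$. No variable $X^{(j)}$ is almost surely constant.

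**P2($k$).** There is a subspace $H$ of dimension $k$ such that, writing $x=(x_H,z)\in H\times H^\perp$,

$$\mu(dx)=e^{-\Phi(x)}\,dx_H\,\pi(dz).$$

Here $\pi$ is a $\sigma$-finite measure, and $\Phi:\mathcal X\to\mathbb R$ is a Borel function, differentiable in $x_H$. For some $L_k\geq1$, its partial gradient $\nabla_H\Phi$ is $L_k$-Lipschitz on $\mathcal X$ and $\|\nabla_H\Phi(0)\|\leq L_k$.

Property P1 replaces the usual assumption of a density bounded above and below on a cube. Property P2($k$) says that $\mu$ has a smooth density in $k$ directions.

A Gaussian law of infinite rank, with nonconstant variables, satisfies P1 and P2($k$) for every $k$: take for $H$ the span of the first $k$ eigenvectors of its covariance. The same holds for Karhunen–Loève expansions with independent scores whose log-densities are concave with Lipschitz derivative, such as logistic scores. Both properties are preserved when $\mu$ is multiplied by a density $e^g$, where $g$ is bounded with Lipschitz gradient. Multimodal laws are therefore allowed.

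### 4.2 Log-concave measures and convolutions

**Lemma 1.** *Let $\xi$ be a centered log-concave vector in a separable Hilbert space, with covariance $\Sigma$, and let $s=(\operatorname{tr}\Sigma^2)^{1/2}$. The following hold with universal positive constants.*

*(a) In dimension one or two, if $\Sigma$ is the identity, the density of $\xi$ is at most $C$. In dimension one it is also at least $c_*$ on $[-c_*,c_*]$.*

*(b) $\operatorname{Var}\|\xi\|^2\leq8s^2$.*

*(c) If $f$ is $1$-Lipschitz, then $\mathbb P(|f(\xi)-\mathbb Ef(\xi)|>u\sqrt s)\leq Ce^{-cu}$ for all $u>0$.*

Part (a) is in Lovász and Vempala (2007, Section 5). Part (b) is Theorem 1.2 of Letwin (2026). With another constant, which is all we need, it also follows from the Kannan–Lovász–Simonovits inequality (see Bizeul et al., 2026). Part (c) follows from the bound $Cs$ on the Poincaré constant (Lee and Vempala, 2024) and from Gromov and Milman (1983). Parts (b) and (c) do not involve the dimension, and pass to Hilbert spaces by finite-dimensional projection.

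The next lemma is the sharp Young inequality of Beckner (1975), with exponents $(4/3,4/3,2)$, applied to indicator functions. We write $|E|$ for Lebesgue measure.

**Lemma 2.** *For Borel sets $E,F\subset\mathbb R^k$ of finite measure,*

$$\|\mathbf 1_E*\mathbf 1_F\|_2^2\leq(16/27)^{k/2}\,(|E|\,|F|)^{3/2}.$$

### 4.3 Consistency

Our main result is the following.

**Theorem 1.** *Assume P1.*

*(i) If P2($k$) holds, then $\limsup_n\kappa_n\leq Ce^{-k/25}$, where $C$ depends only on $M$ and $p$.*

*(ii) If P2($k$) holds for every $k$, and $q=q_n\to\infty$, then for every conditional law of $Y$ given $X$,*

$$\lim_{n\to\infty}\mathbb E R(F_n)=R^*.$$

*Proof.* See Appendix A. ∎

No condition is imposed on the growth of $L_k$ or on the speed at which $q_n$ diverges.

### 4.4 Finite-dimensional predictors

**Theorem 2.** *Let $p=1$ and $\mathcal X=\mathbb R^d$, and assume P1 and P2($d$). Then*

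$$0<\liminf_n\kappa_n\leq\limsup_n\kappa_n\leq Ce^{-d/25},$$

*where $C$ depends only on $M$.*

*Proof.* See Appendix B. ∎

**Corollary 1.** *Let $p=1$, let $X$ be a nonconstant Gaussian element of a separable Hilbert space, and let $q_n\to\infty$. The forest is consistent for all output spaces and all conditional laws of $Y$ if and only if the covariance of $X$ has infinite rank.*

*Proof.* If the rank is infinite, Theorem 1 applies. If the rank is $d<\infty$, the support of $X$ is isometric to $\mathbb R^d$ and Theorem 2 applies. Take $\mathcal Y=[0,1]$ and a nonconstant $Y$ independent of $X$. By (1),

$$\mathbb ER(F_n)-R^*=\operatorname{Var}(Y)\,\mathbb E\sum_iW_i(X)^2\geq\operatorname{Var}(Y)\,\kappa_n,$$

which does not tend to zero. ∎

### 4.5 Rate of convergence

We now assume that $\mathcal Y$ is a Hadamard space with at least two points, still bounded and separable. Examples are bounded closed convex sets of curves in $L^2$, of one-dimensional distributions with the Wasserstein distance, or of phylogenetic trees. Fréchet means exist and are unique in such a space, and $F_n$ is the exact mean.

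Let $P_x$ be the law of $Y$ given $X=x$, and let $\phi^*(x)$ be its Fréchet mean. Fix $K_0>0$ and $0<\beta\leq1$. Let $\mathcal P$ be the class of models such that

$$\mathsf W_1(P_x,P_{x'})\leq K_0\|x-x'\|^\beta\quad\text{for all }x,x',$$

where $\mathsf W_1$ is the Wasserstein distance of order one. The maximal risk of an estimator $F$ at a point $x$ is

$$\rho_n(F,x)=\sup_{\mathcal P}\mathbb E\,d_{\mathcal Y}^2(F(x),\phi^*(x)).$$

**Theorem 3.** *Let $X$ be Gaussian, with nonconstant variables and covariance eigenvalues $\lambda_i\asymp i^{-\alpha}$, $\alpha>1$. There are $c,C,\delta>0$ such that the following hold for $n$ large enough.*

*(i) $\kappa_n\leq C\exp(-(\log n)^\delta)$.*

*(ii) $\rho_n(F_n,\cdot)$ is bounded by a function whose integral with respect to $\mu$ is at most*

$$C(\log n)^{-\beta(\alpha-1)}+C/q.$$

*(iii) For every estimator $F$ and every $x$, $\ \rho_n(F,x)\geq c(\log n)^{-\beta(\alpha-1)}$.*

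*Proof.* See Appendix C. ∎

Lower bounds such as (iii) are classical for functional data (Mas, 2012), and we include a short proof for completeness. The trees use neither $\alpha$ nor $\beta$, and a polylogarithmic number of them suffices. For Brownian motion, $\alpha=2$.

## 5 Discussion

The splitting rule of Fréchet forests was designed so that curves can be treated as whole objects. We have shown that their infinite dimension also regularizes the forest, so that no pruning, minimal leaf size or subsampling is needed. Gaussian curves recorded at $d$ time points fall under Theorem 2 when their covariance has full rank. The forest is then inconsistent, but its limiting variance is exponentially small in $d$.

The results have three limitations. First, the splits do not use the outputs. We prove nothing for $\texttt{ntry}>1$ or $\texttt{mtry}>1$, where the weights depend on the noise, nor for the 2-means split function. Second, we use Hilbert distances, because cells must be convex and splits must commute with translations. The Fréchet distance between curves is not covered. Third, the optimality in Theorem 3 concerns the pointwise maximal risk. We do not claim optimality for the integrated risk at a fixed regression function, which may be smaller.

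## A Proof of Theorem 1

In this appendix, $c$ and $C$ are positive constants depending only on $M$ and $p$. Their values may change from line to line.

It is enough to prove upper bounds for trees grown on the whole sample. Indeed, let $S$ be the set of indices in a bootstrap sample, and let $w_i^S(x)$ be the probability that $I(x)=i$ given the data and $S$. By Jensen's inequality, $\sum_i(\mathbb E_Sw_i^S)^2\leq\mathbb E_S\sum_i(w_i^S)^2$. Hence the collision probability with the bootstrap is at most the average of the whole-sample collision probabilities at size $|S|$. Quantities involving one tree are averaged in the same way. Finally, $\mathbb P(|S|<n/2)\leq e^{-cn}$ by the bounded differences inequality.

### A.1 One split

A *cell* is a finite intersection of open or closed half-spaces which has positive measure. For a cell $A$, let $\mu_A$ and $\nu_A$ be the conditional measures. The measure $\nu_A$ is log-concave, and $M^{-2}\nu_A\leq\mu_A\leq M^2\nu_A$. With $\Sigma_A$ the covariance of $\nu_A$, we set

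$$\tau(A)=\operatorname{tr}\Sigma_A,\qquad s(A)=(\operatorname{tr}\Sigma_A^2)^{1/2},\qquad\mathcal V(A)=\min_{x'}\int\|x-x'\|^2\mu_A(dx).$$

Then $M^{-2}\tau(A)\leq\mathcal V(A)\leq M^2\tau(A)$. For a $1$-Lipschitz function $f$ which is centered under $\mu_A$, Lemma 1(c) gives

$$\mu_A\big(|f|>u\sqrt{s(A)}\big)\leq Ce^{-cu},\qquad\log\int e^{\lambda f}d\mu_A\leq C\lambda^2s(A)\quad\text{if }\lambda^2s(A)\leq c. \tag{2}$$

We also need a small ball estimate. Let $\xi$ be centered and log-concave, with covariance eigenvalues $\gamma_1\geq\gamma_2\geq\cdots$ of sum $\Gamma>0$. Then

$$\mathbb P(\|\xi\|^2\leq\delta^2\Gamma)\leq
\begin{cases}C\delta&\text{always},\\ C\delta^2/\eta&\text{if }\Gamma-\gamma_1\geq\eta^2\Gamma.\end{cases} \tag{3}$$

To see this, multiply the first $N$ coordinates of $\xi$ in the eigenbasis by independent random signs. Let $G_1$ and $G_2$ be the sums of those with odd and even indices. Given $\xi$, the expectation of $G_1^2+G_2^2$ is at most $\|\xi\|^2$. So the probability in (3) is at most $2\,\mathbb P(G_1^2+G_2^2\leq2\delta^2\Gamma)$. Given the signs, $(G_1,G_2)$ is log-concave with uncorrelated coordinates. As $N\to\infty$, their variances converge to limits which are at least $\Gamma/2$ and $(\Gamma-\gamma_1)/2$. Lemma 1(a), applied to $G_1$ or to the pair, gives (3).

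**Lemma 3.** *Split a cell $A$ with a uniform variable $j$ and independent representatives of law $\mu_A$. Let $A_1(x)$ be the child containing $x$. There is $c_0>0$, depending only on $M$ and $p$, such that:*

*(a) $\mathbb E\mu(A_1(x))\leq(1-c_0)\mu(A)$ for every $x\in A$;*

*(b) $\mathbb E\int\mathcal V(A_1(x))\,\mu_A(dx)\leq\mathcal V(A)-c_0\,s(A)^2/\mathcal V(A)$.*

*Proof.* Each $X^{(j)}$ is atomless by P1. So the representatives differ almost surely in variable $j$. They also lie in the support of $\mu_A$, and hence both children are cells.

Fix $j$. Let $\xi,\xi',c_1,c_2$ be independent and distributed according to the $j$-th marginal of $\nu_A$, which we translate to have mean zero. Let $\Sigma$ be its covariance, let $\theta_1\geq\theta_2\geq\cdots$ be the eigenvalues, and put $s_j=(\sum_i\theta_i^2)^{1/2}$. We set

$$u=c_1-c_2,\qquad\sigma_u=\|\Sigma^{1/2}u\|,\qquad b=(\|c_1\|^2-\|c_2\|^2)/2.$$

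The point $\xi$ goes left if and only if $\langle\xi,u\rangle\geq b$. Given $u$, the standard deviation of $\langle\xi,u\rangle$ is $\sigma_u$. The vector $\Sigma^{1/2}u$ is centered and log-concave with covariance $2\Sigma^2$, so (3) applies to $\sigma_u$.

We first show that $\xi$ and $\xi'$ are separated with probability at least a universal constant. Let $\eta\leq1/2$ be a universal constant, to be chosen in the first case.

*Case 1: $\sum_{i\geq2}\theta_i^2\leq\eta^2s_j^2$.* Then $\theta_1\geq s_j/2$. Write $\|\xi-c_1\|^2-\|\xi-c_2\|^2$ as the contribution of the first eigencoordinate plus a remainder. By Lemma 1(b), applied to the other coordinates, the second moment of the remainder is at most $24\eta^2s_j^2$. The same holds for $\xi'$.

By Lemma 1(a), the following event has probability at least $(c_*^2/2)^4$: the first coordinates of $\xi$ and $c_1$ lie in $\sqrt{\theta_1}\,[-c_*,-c_*/2]$, and those of $\xi'$ and $c_2$ lie in $\sqrt{\theta_1}\,[c_*/2,c_*]$. On this event, the first coordinate contributes at most $-3c_*^2\theta_1/4$ for $\xi$ and at least $3c_*^2\theta_1/4$ for $\xi'$. By Chebyshev's inequality, separation has probability at least $(c_*^2/2)^4-C\eta^2$. We fix $\eta$ so that this is positive.

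*Case 2: $\sum_{i\geq2}\theta_i^2>\eta^2s_j^2$.* By Lemma 1(b), $\|c_1\|^2$ lies with probability at least $1/2$ in a fixed interval of length $8s_j$. For $\varepsilon\leq1$, cut this interval into $\lceil8/\varepsilon\rceil$ equal pieces. By the Cauchy–Schwarz inequality, $\|c_1\|^2$ and $\|c_2\|^2$ fall in the same piece with probability at least $\varepsilon/36$. Taking $\varepsilon=c_*\delta/2$ and using the second bound in (3), we obtain

$$\mathbb P(|b|\leq c_*\sigma_u/2)\geq c_*\delta/72-C\delta^2/\eta.$$

This is positive for a small universal $\delta$. On this event, each side of the split has probability at least $c_*^2/2$ by Lemma 1(a). The claim on separation follows.

We now draw the four points from $\mu_A$. The probability of separation decreases by a factor at most $M^8$, so it is at least $c$. If two points are separated, one of them is separated from $x$. This proves (a).

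For (b), let $\gamma$ be the $\mu_A$-measure of the left child. We have shown that $\mathbb E\gamma(1-\gamma)\geq c$. By the first bound in (3) and Markov's inequality, with probability at least $c$ we have simultaneously

$$\gamma(1-\gamma)\geq c,\qquad\sigma_u\geq cs_j,\qquad\|u\|^2\leq C\tau(A).$$

Under $\mu_A$, the density of $\langle X^{(j)},u\rangle$ is at most $C/\sigma_u$. On the above event, its conditional means on the two sides of the threshold therefore differ by at least $c\sigma_u$. The decrease in variance is $\gamma(1-\gamma)$ times the squared distance between the means of the children. It is thus at least $c\sigma_u^2/\|u\|^2\geq cs_j^2/\tau(A)$, and it is always nonnegative.

Finally, let $\Pi_j$ be the projection on $\mathcal X_j$. Then $\Sigma_A=\sum_j\Sigma_A^{1/2}\Pi_j\Sigma_A^{1/2}$, and the $j$-th term has Hilbert–Schmidt norm $s_j$. Hence $s(A)\leq\sum_js_j$, and averaging over $j$ gives (b). ∎

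### A.2 The population tree

The *population tree* is the infinite tree in which every cell is split as in Lemma 3. It is the continuous tree of Haghiri et al. (2018). We take it independent of $X$.

Let $A_t(x)$ be the cell of depth $t$ containing $x$. For $0<a<1$, let $A^a(x)$ be the first of these cells with measure at most $a$, and let $t_a(x)$ be its depth. We set

$$T=\lceil2c_0^{-1}\log(1/a)\rceil,\qquad T_0=\lfloor\tfrac12\log_2(1/a)\rfloor.$$

Lemma 3(a), and the fact that there are $2^{T_0}$ cells of depth $T_0$, give

$$\mathbb P(t_a(x)>T)\leq a,\qquad\mathbb P(t_a(X)\leq T_0)\leq\sqrt a. \tag{4}$$

Starting from a cell of measure at most $2b$, the measure still exceeds $b$ after $t$ splits with probability at most $2(1-c_0)^t$. So the path of $x$ contains on average at most $C$ cells with measure in $(b,2b]$. Summing over $b=2^ia$, we obtain, for every $\gamma>0$ and from any initial cell,

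$$\mathbb E\sum_{t<t_a(x)}\mu(A_t(x))^{-\gamma}\leq C_\gamma\,a^{-\gamma}. \tag{5}$$

The sequence $A_t(X)$ is a Markov chain, and given this chain up to time $t$, the law of $X$ is $\mu_{A_t(X)}$. As in Verma et al. (2009), we follow the average variance of the cells. Put

$$s_t=s(A_t(X)),\qquad\bar s_t=\mathbb Es_t,\qquad\mathcal V_t=\mathbb E\mathcal V(A_t(X)).$$

With $\lambda_i$ the covariance eigenvalues of $\mu$, we have for every $N$

$$\bar s_t^{\,2}\leq C\,\mathcal V_t(\mathcal V_t-\mathcal V_{t+1}),\qquad\mathcal V_t\leq C\sqrt N\,\bar s_t+\sum_{i>N}\lambda_i. \tag{6}$$

The first inequality follows from Lemma 3(b) and the Cauchy–Schwarz inequality. For the second, expand $\mathcal V(A)$ in the eigenbasis of $\mu$. The first $N$ conditional variances sum to at most $M^2\sqrt N\,s(A)$. For $i>N$, the $i$-th one has expectation at most $\lambda_i$. It follows from (6) that

$$\sum_t\bar s_t^{\,2}<\infty\qquad\text{and}\qquad\mathcal V_t\to0. \tag{7}$$

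Given the tree and $X$, let $X^*$ be drawn from $\mu_{A^a(X)}$. The cells $A^a(x)$ form a partition up to a null set. So, given the tree, $X^*$ has law $\mu$. For two independent population trees, we define the normalized overlap

$$\omega(a)=\frac1a\,\mathbb E\mu\big(A^a(X)\cap A'^{\,a}(X)\big)=\frac1a\iint K_a(x,x')^2\,\mu(dx)\mu(dx'),$$

where $K_a(x,x')=\mathbb P(x'\in A^a(x))$.

### A.3 From maximal trees to population trees

The trees of the forest share one sample and may reuse their representatives. The next lemma removes both sources of dependence.

**Lemma 4.** *Let $0<\varepsilon<1/2$ and $a=1/(\varepsilon^3n)<1$. Then*

$$\kappa_n\leq C\varepsilon+3\varepsilon^{-3}\omega(a). \tag{8}$$

*Moreover, a maximal tree and $X$ can be coupled with a population tree $\mathcal T$, independent of $X$, so that for every measurable $\Psi$ with values in $[0,1]$,*

$$\mathbb E\Psi(\mathcal T,X,X_{I(X)})\leq C\varepsilon+3\varepsilon^{-3}\,\mathbb E\Psi(\mathcal T,X,X^*). \tag{9}$$

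*Proof.* We grow trees from a stream of points. Each leaf holds at most one waiting point. A new point is dropped into its leaf and waits there if the leaf has no waiting point. If it equals the waiting point, nothing happens. Otherwise the leaf is split, using these two points and an independent uniform variable, and the children start with no waiting point. An i.i.d. stream of law $\mu$ produces the population tree. The stream $X_{\iota_1},X_{\iota_2},\ldots$, with i.i.d. uniform indices $\iota_l$, produces the maximal tree.

*Step 1: two estimates for a stream.* Let $(Z_l)$ be i.i.d. of law $\mu$, and let $B_l(x)$ be the leaf of $x$ after $l$ points. A leaf $B$ is split after at most $2/\mu(B)$ further points on average. By (5), from any state, the expected number of points needed to bring the measure of the leaf of $x$ down to $b$ is at most $C/b$. Markov's inequality and restarting show that more than $l$ points are needed with probability at most $2e^{-cbl}$. Integrating over $b$ gives

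$$\mathbb E\mu(B_{l_0+l}(x))\leq C/(l+1), \tag{10}$$

even when $x$ depends on the first $l_0$ steps.

Let $Z$ be any point of the stream, or any point independent of the stream, with $X$ independent of both. We claim that

$$\mathbb P(Z\in B_l(X))\leq C/(l+1). \tag{11}$$

This probability equals $\mathbb E\mu(B_l(Z))$. If $Z$ is not one of $Z_1,\ldots,Z_l$, we use (10) with $l_0=0$. If $Z=Z_i$ with $i\leq l/2$, we use it with $l_0=i$. If $l/2<i\leq l$, we use $B_l(Z_i)\subset B_{i-1}(Z_i)$ and the independence of $Z_i$ from the earlier steps.

*Step 2: the coupling.* Put $m=\lceil\varepsilon n\rceil$ and $m_0=\lceil\varepsilon^2n\rceil$. Take two streams $(Z_l)$ and $(Z'_l)$ of law $\mu$, two uniform index streams $(\iota_l)$ and $(\iota'_l)$, and $n$ reserve points of law $\mu$. All of these are independent, and independent of $X$.

Order the first $2m$ positions as $1,1',2,2',\ldots,m,m'$. If the index $i$ occurs at one of them, let $X_i$ be the $Z$ or $Z'$ at its first occurrence. Otherwise let $X_i$ be the $i$-th reserve point. The sample is then i.i.d. and independent of the index streams. We grow the two maximal trees from $(X_{\iota_l})$ and $(X_{\iota'_l})$, using the same variable choices as for $(Z_l)$ and $(Z'_l)$.

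We have $X_{\iota_l}=Z_l$ unless $\iota_l$ repeats an earlier index. A repetition can affect the leaf of $X$, or its waiting point, only if $Z_l$ or the repeated point lies in $B_{l-1}(X)$. There are at most $2l$ earlier positions, and each has the same index with probability $1/n$. By (11), such an event occurs before time $m$ with probability at most

$$\sum_{l\leq m}\frac{2l}n\cdot\frac Cl\leq C\varepsilon.$$

The same holds for the second tree. Thus, with probability at least $1-C\varepsilon$, the following three properties hold.

1. After $m$ steps, the leaves of $X$ in the two sample trees are $B_m(X)$ and $B'_m(X)$.
2. These leaves contain none of the first $m_0$ points of either stream. By (11), this fails with probability at most $Cm_0/m$.
3. The cells $B_{m_0}(X)$ and $B'_{m_0}(X)$ have measure at most $a$. By (10), this fails with probability at most $C/(am_0)$.

*Step 3: conclusion.* Let $\mathcal T$ and $\mathcal T'$ be grown from the first $m_0$ points of $(Z_l)$ and $(Z'_l)$, followed by fresh independent points and variable choices. Let $\mathcal U$ be the list made of the reserve points and of the $Z_l,Z'_l$ with $m_0<l\leq m$. It contains at most $3n$ points of law $\mu$, and $X,\mathcal T,\mathcal T',\mathcal U$ are independent.

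When the three properties hold, $X_{I(X)}\in\mathcal U\cap A^a(X)$ and $X_{I'(X)}\in\mathcal U\cap A'^{\,a}(X)$. A union bound over $\mathcal U$ gives (8). Summing $\Psi$ over $\mathcal U\cap A^a(X)$ gives (9), since $3n\,\mu(A^a(X))\leq3\varepsilon^{-3}$. ∎

### A.4 The overlap of two population trees

The following estimate is the main step of the proof.

**Lemma 5.** *Assume P2($k$). For all $J\geq1$ and $0<a<1/4$,*

$$\begin{aligned}\omega(a)\leq{}&C(0.85)^k+C\sqrt a+\mathbb P(\|X\|^2>J)\\&+2\,\mathbb P\Big(\sum_{t<T}s_t>J\Big)+\mathbb P\Big(\min_{t\leq T_0}s_t>\frac c{L_k^2k^5J}\Big).\end{aligned}$$

*Proof.* Identify $H$ with $\mathbb R^k$. For a small constant $c_3\leq1/20$, we set

$$h=\frac{c_3}{k\sqrt J},\qquad\ell=\frac h{L_k\sqrt k},\qquad Q=[-\ell,\ell]^k.$$

For $v\in Q$, let $g_v(x)=\Phi(x)-\Phi(x+v)$. Then $\mu(A+v)=\int_Ae^{g_v}d\mu$. Since $\|v\|\leq h/L_k\leq1$, the function $g_v$ is $h$-Lipschitz and $|g_v(x)|\leq h(2+\|x\|)$.

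Let $\mathbb B$ be the closed ball of center $0$ and radius $\sqrt J+1$. We call a cell $A$ *light* if $\mu(A\cap\mathbb B)\leq2a$. On $\mathbb B-v$ we have $|g_v|\leq5c_3\leq\log2$. Hence $A+v$ is light whenever $\mu(A)\leq a$.

Let $\widetilde K(x,x')$ be the probability that some light cell of the population tree contains both $x$ and $x'$. We define

$$\overline K(x,x')=\frac1{|Q|}\int_Q\widetilde K(x+v,x'+v)\,dv.$$

*Step 1: translating the path.* Fix $x$ and $v\in Q$. Let $\mathsf P_x$ be the law of the first $T$ splits on the path of $x$. Let $\mathsf P_x^v$ be the law obtained when the representatives are drawn from $e^{g_v}\mu$ conditioned on the current cell. Splits commute with translations. So adding $v$ to all the representatives transforms $\mathsf P_x^v$ into $\mathsf P_{x+v}$.

Let $c_{t,1},c_{t,2}$ be the representatives at depth $t$, and let $\bar g_t$ be the mean of $g_v$ under $\mu_{A_t(x)}$. Put

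$$\Delta=\sum_{t<T}\sum_{i=1}^2\big(g_v(c_{t,i})-\bar g_t\big),\qquad\psi(\lambda)=2\sum_{t<T}\log\int e^{\lambda(g_v-\bar g_t)}d\mu_{A_t(x)}.$$

Then $d\mathsf P_x^v/d\mathsf P_x=e^{\Delta-\psi(1)}$. By successive conditioning, $e^{-k\Delta-\psi(-k)}$ has $\mathsf P_x$-expectation at most one.

Let $G_x$ be the event that $t_a(x)\leq T$ and $\sum_{t<T}s(A_t(x))\leq J$. On $G_x$, (2) bounds both $\psi(1)$ and $\psi(-k)$ by $Ck^2h^2J=Cc_3^2$. This is at most one when $c_3$ is small enough. Markov's inequality gives

$$\mathsf P_x(G_x\cap\{\Delta<-1\})\leq e^{1-k},$$

and on the rest of $G_x$ the likelihood ratio is at least $e^{-2}$.

If $x'\in A^a(x)$, then $A^a(x)+v$ is a light cell containing $x+v$ and $x'+v$. Changing measure and averaging over $v$, we obtain

$$K_a(x,x')\leq e^2\,\overline K(x,x')+\eta(x),\qquad\eta(x)=e^{1-k}+\mathsf P_x(G_x^c).$$

We multiply by $K_a$ and use $2e^2\overline KK_a\leq e^4\overline K^2+K_a^2$. This gives

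$$K_a^2\leq e^4\,\overline K^2+2\eta K_a. \tag{12}$$

*Step 2: averaging over translations.* Fix $x$, and let

$$S_x=\{x':\ \|x'\|^2\leq J,\ \ x'_H-x_H\in\tfrac15Q\},\qquad Q^+=\tfrac65Q.$$

Fix a tree, and fix $z'$ such that $S_x$ meets $H\times\{z'\}$. The light cells which are maximal for inclusion are pairwise disjoint. For each such cell $A$, we set

$$E_A=\{v\in Q:\ x+v\in A\},\qquad F_A=\{v\in Q^+:\ (x_H+v,z')\in A\}.$$

Let $x'=(x_H+w,z')$ with $w\in\frac15Q$. The proportion of $v\in Q$ for which $x+v$ and $x'+v$ share a light cell is

$$f(w,z')=\frac1{|Q|}\sum_A(\mathbf 1_{-E_A}*\mathbf 1_{F_A})(w).$$

By the triangle inequality, Lemma 2 and the Cauchy–Schwarz inequality,

$$\begin{aligned}\int f(w,z')^2\,dw&\leq\frac{(16/27)^{k/2}}{|Q|^2}\Big(\sum_A(|E_A||F_A|)^{3/4}\Big)^2\\&\leq\frac{(16/27)^{k/2}}{|Q|^2}\Big(\sum_A|E_A||F_A|\Big)\sum_A(|E_A||F_A|)^{1/2}.\end{aligned}$$

By disjointness, the last sum is at most $(|Q||Q^+|)^{1/2}=(6/5)^{k/2}|Q|$. Since $(32/45)^{1/2}<0.85$, we get

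$$\int f(w,z')^2\,dw\leq(0.85)^k\sum_A\frac{|E_A|}{|Q|}\,|F_A|.$$

The set $(x_H+Q^+)\times\{z'\}$ meets $S_x$ and has diameter $2.4h/L_k\leq1$. It is therefore contained in $\mathbb B$, and $\Phi$ varies on it by at most $2.4h(\sqrt J+2)\leq\log2$. The sets $E_A$ do not depend on $z'$. Inserting the density $e^{-\Phi}$ and integrating with respect to $\pi(dz')$ gives

$$\int_{S_x}f^2\,d\mu\leq2(0.85)^k\sum_A\frac{|E_A|}{|Q|}\,\mu(A\cap\mathbb B)\leq4a(0.85)^k.$$

The expectation of $f$ over the tree is $\overline K(x,x')$. By Jensen's inequality,

$$\int_{S_x}\overline K(x,x')^2\,\mu(dx')\leq4a(0.85)^k. \tag{13}$$

*Step 3: the cell is narrower than the translations.* Let $b=c/(L_k^2k^5J)$, so that $\ell/\sqrt b=c_3k/\sqrt c$. Let $\zeta(x)$ be the first $t$ such that $s(A_t(x))\leq b$.

Condition on the tree and on the cell $A_{\zeta(X)}(X)$, when $\zeta(X)$ is finite. If $c$ is small enough, (2) shows that the $k$ coordinates of $X_H$ are all within $\ell/10$ of their means in this cell, except with probability $Cke^{-k}$. The same holds for $X^*$, whose law given the tree is also $\mu$. When $\zeta(X)\leq T_0\leq t_a(X)$, the points $X$ and $X^*$ lie in the same such cell. By (4),

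$$\mathbb P(X^*\notin S_X)\leq\mathbb P(\|X\|^2>J)+Cke^{-k}+\sqrt a+\mathbb P\Big(\min_{t\leq T_0}s_t>b\Big). \tag{14}$$

Finally, since $\mu(A^a(x))\leq a$, we have

$$\int K_a(x,x')\,\mu(dx')\leq a,\qquad\iint_{x'\notin S_x}K_a\,d\mu\,d\mu\leq a\,\mathbb P(X^*\notin S_X).$$

We use (12) and (13) when $x'\in S_x$, and $K_a^2\leq K_a$ otherwise. This gives

$$\omega(a)\leq4e^4(0.85)^k+2\,\mathbb E\eta(X)+\mathbb P(X^*\notin S_X).$$

The lemma follows from (4) and (14). ∎

### A.5 End of the proof

*Part (i).* We apply Lemma 5 with $k$ fixed and $J=\sqrt T$, and let $a\to0$. Since $(\bar s_t)$ is square summable and $T\asymp T_0$,

$$\sum_{t<T}\bar s_t=o(T^{1/2}),\qquad\min_{t\leq T_0}\bar s_t=o(T^{-1/2}).$$

By Markov's inequality, the three probabilities in Lemma 5 tend to zero. Thus $\limsup_{a\to0}\omega(a)\leq C(0.85)^k$. We then take $\varepsilon=(0.85)^{k/4}/3$ in (8), and note that $(0.85)^{1/4}\leq e^{-1/25}$.

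*Part (ii).* By (i) and (1), $\mathbb E\sum_iW_i(X)^2\to0$. We now follow the scheme of Stone (1977).

When $t_a(X)\geq T_0$, the points $X$ and $X^*$ share their cell of depth $T_0$. Hence

$$\mathbb E\|X^*-X\|^2\,\mathbf 1\{t_a(X)\geq T_0\}\leq4\mathcal V_{T_0}.$$

By (4) and (7), $\|X^*-X\|\to0$ in probability as $a\to0$. Both points have law $\mu$, and bounded Lipschitz functions are dense in $L^1(\mu)$. So $\mathbb E|f(X^*)-f(X)|\to0$ for every Borel function $f:\mathcal X\to[0,1]$. Letting $n\to\infty$ and then $\varepsilon\to0$ in (9), we obtain

$$\mathbb E\sum_iW_i(X)\,|f(X_i)-f(X)|=\mathbb E|f(X_{I(X)})-f(X)|\longrightarrow0. \tag{15}$$

Fix $\delta>0$. Partition $\mathcal Y$ into Borel sets $\mathcal Y_0,\ldots,\mathcal Y_N$ such that $\mathbb P(Y\in\mathcal Y_0)\leq\delta$ and the other sets have diameter at most $\delta$. Put

$$f_l(x)=\mathbb P(Y\in\mathcal Y_l\mid X=x),\qquad\hat f_l(x)=\sum_iW_i(x)\mathbf 1\{Y_i\in\mathcal Y_l\}.$$

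Given the inputs, the weights are independent of the outputs. Therefore, by (15),

$$\mathbb E|\hat f_l(X)-f_l(X)|\leq\Big(\mathbb E\sum_iW_i(X)^2\Big)^{1/2}+\mathbb E|f_l(X_{I(X)})-f_l(X)|\longrightarrow0.$$

Each function $d_{\mathcal Y}^2(\cdot,y)$ is $2D$-Lipschitz and bounded by $D^2$. So

$$\sup_y|r_n(x,y)-r(x,y)|\leq4D\delta+D^2\Big(\hat f_0(x)+f_0(x)+\sum_{l=1}^N|\hat f_l(x)-f_l(x)|\Big).$$

As $\delta$ is arbitrary, the expectation of this supremum at $x=X$ tends to zero. The conclusion follows from

$$r(x,F_n(x))-\inf_yr(x,y)\leq2\sup_y|r_n(x,y)-r(x,y)|+1/n.\qquad∎$$

## B Proof of Theorem 2

The upper bound is Theorem 1(i). For the lower bound, constants may depend on $\mu$. The density of $\mu$ is bounded by P1, and it is positive and continuous by P2($d$). We write $\mathbb B(x,\varrho)$ for the closed ball of center $x$ and radius $\varrho$.

We first prove the following claim. There are $\delta,R_0>0$ such that, for $n$ large, in a maximal tree grown on $X,X_1,\ldots,X_n$,

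$$\mathbb P\big(\|X\|\leq R_0\ \text{ and the leaf of }X\text{ contains }\mathbb B(X,\delta n^{-1/d})\big)\geq1/2. \tag{16}$$

*Step 1: the population tree.* For a cell $A$, the bound on the density gives $\tau(A)\geq c\mu(A)^{2/d}$. Moreover $s(A)\geq\tau(A)/\sqrt d$. We use the notation of Lemma 3. By (3) and Markov's inequality, except with probability $C\eta$ we have

$$\sigma_u\geq\eta s(A),\qquad\|u\|^2\leq\tau(A)/\eta.$$

The points within distance $\varrho$ of the splitting hyperplane then have $\mu_A$-measure at most

$$C\varrho\|u\|/\sigma_u\leq C\eta^{-3/2}\varrho\,\mu(A)^{-1/d}.$$

We take $\eta=(\varrho\,\mu(A)^{-1/d})^{2/5}$ and sum along the path with (5). This gives

$$\mathbb P\big(\mathbb B(X,\varrho)\not\subset A^a(X)\big)\leq C(\varrho\,a^{-1/d})^{2/5}. \tag{17}$$

*Step 2: the first splits.* Fix a small $\varepsilon$ and let $m=\lceil\varepsilon n\rceil$. We grow the tree on the $n+1$ points from a stream. With probability at least $1-2\varepsilon$, the index of $X$ does not occur in the first $m$ steps. Conditionally on this event, we may use the coupling of Lemma 4. So the leaf of $X$ after $m$ steps is $B_m(X)$, except with probability $C\varepsilon$.

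There are at most $m$ leaves at that time. Hence $\mu(B_m(X))>\varepsilon/m$, except with probability $\varepsilon$. In that case $A^{\varepsilon/m}(X)\subset B_m(X)$, in the population tree grown from $(Z_l)$. By (17), we can choose $\delta_0>0$ such that, with $\varrho_0=\delta_0n^{-1/d}$,

$$\mathbb P\big(\mathbb B(X,\varrho_0)\subset B_m(X)\big)\geq1-2\varepsilon.$$

*Step 3: the last splits.* The observations other than $X$ are among the $2m$ stream points and the $n$ reserve points. By (11), $B_m(X)$ contains on average at most $C/\varepsilon$ of these points. It thus contains at most $\varepsilon^{-2}$ of them, except with probability $C\varepsilon$.

Condition on these points and on the partition $B_m$, which are independent of $X$. Consider a leaf $B$ containing at most $\varepsilon^{-2}$ of the points, and let $\varrho=\delta n^{-1/d}$ with $\delta<\delta_0$. A later split can cut $\mathbb B(X,\varrho)$ only if $X$ is within $2\varrho$ of one of the points, or within $\varrho$ of the bisector of two of them. These positions are covered by $\varepsilon^{-4}$ slabs of width $4\varrho$.

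In one slab, consider the set of $x$ such that $\|x\|\leq R_0$ and $\mathbb B(x,\varrho_0)\subset B$. By shifting it along the normal to the slab, we find at least $\varrho_0/(5\varrho)$ disjoint translates inside $B$. For $n$ large, each has at least half the measure of the original set. So this set has measure at most $10(\delta/\delta_0)\mu(B)$.

Altogether, the event in (16) fails with probability at most

$$C\varepsilon+\mathbb P(\|X\|>R_0)+10\varepsilon^{-4}\delta/\delta_0.$$

Choosing $\varepsilon$, $R_0$, $\delta_0$ and $\delta$ in this order proves (16).

*Step 4: conclusion.* For a tree of the forest, let $G$ be the event that the tree uses $X_1$, that $\|X_1\|\leq R_0$, and that the leaf of $X_1$ contains $\mathbb B(X_1,\delta n^{-1/d})$. For $n$ large, a bootstrap sample contains the index $1$ and at least $n/2$ distinct indices with probability at least $1/2$. So (16) gives $\mathbb P(G)\geq1/4$ in both versions of the forest.

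Two trees are independent given the sample. By Jensen's inequality, $G$ holds for both with probability at least $1/16$. By exchangeability,

$$\kappa_n=n\,\mathbb P\big(I(X)=I'(X)=1\big)\geq\frac n{16}\inf_{\|x\|\leq R_0}\mu\big(\mathbb B(x,\delta n^{-1/d})\big)\geq c.\qquad∎$$

## C Proof of Theorem 3

Constants may now depend on $\mu$, $p$, $\beta$, $K_0$ and $\mathcal Y$. We take $\nu=\mu$, so that $\mathcal V(A)=\tau(A)$. Property P2($k$) holds with $L_k\leq Ck^\alpha$. As in Appendix A, it suffices to prove the upper bounds without the bootstrap.

*Step 1: size of the cells.* In (6), choose $N$ of order $\mathcal V_t^{-1/(\alpha-1)}$, so that $\sum_{i>N}\lambda_i\leq\mathcal V_t/2$. We obtain $\mathcal V_t-\mathcal V_{t+1}\geq c\,\mathcal V_t^{\alpha/(\alpha-1)}$. The first inequality in (6) also gives $\sum_{t\geq N}\bar s_t^{\,2}\leq C\mathcal V_N^2$ for every $N$. Hence, for $t,N\geq1$,

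$$\mathcal V_t\leq Ct^{1-\alpha},\qquad\min_{N\leq t\leq2N}\bar s_t\leq CN^{1/2-\alpha},\qquad\sum_{t<T}\bar s_t\leq C\sqrt T. \tag{18}$$

Conditioning a Gaussian law on a convex set decreases its covariance in the order of positive operators (Brascamp and Lieb, 1976). Therefore (6) and (18) hold with the same constants when the chain starts from any cell, and $s(A)\leq C$ for all cells.

*Step 2: proof of (i).* Choose $0<\delta<1$ such that

$$(1-\delta)(\alpha-\tfrac12)>\tfrac12+(2\alpha+6)\delta.$$

We apply Lemma 5 with $k=\lceil T^\delta\rceil$ and $J=T^{1/2+\delta}$, and bound its three probabilities. The first is at most $Ce^{-cJ}$, since $X$ is Gaussian.

By (18), from any cell, the sum of the next $T$ values of $s_t$ exceeds $2C\sqrt T$ with probability at most $1/2$. The terms are bounded. Restarting the chain each time this amount is exceeded bounds the second probability by $Ce^{-cT^\delta}$.

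For the third, let $N=\lceil T^{1-\delta}\rceil$. From any cell, with probability at least $1/2$, we have $s_t\leq2CN^{1/2-\alpha}$ within $2N$ steps. For $T$ large, this is below the threshold of Lemma 5, which is at least $cT^{-1/2-(2\alpha+6)\delta}$. There is time for $cT^\delta$ successive attempts before $T_0$. So the third probability is also at most $Ce^{-cT^\delta}$.

Thus $\omega(a)\leq C\exp(-c(\log(1/a))^\delta)$. Taking $\varepsilon=\exp(-(\log n)^{\delta/2})$ in (8) proves (i), with exponent $\delta/2$.

*Step 3: distance to the selected observation.* Take $\varepsilon=(\log n)^{-\alpha}$ and $a=1/(\varepsilon^3n)$, so that $T\asymp T_0\asymp\log n$. By (18), there is $t\leq T_0$ with $\mathcal V_t\leq CT^{1-\alpha}$ and $\bar s_t\leq CT^{1/2-\alpha}$. Put

$$U(x)=\tau(A_t(x))^{1/2}+T^{1/4}s(A_t(x))^{1/2},$$

so that $\mathbb EU(X)^2\leq CT^{1-\alpha}$. We apply (2) to the distance to the mean of the cell of depth $t$, for both $X$ and $X^*$. With (4), this gives

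$$\mathbb P\big(\|X^*-X\|>2U(X)\big)\leq\sqrt a+Ce^{-cT^{1/4}}.$$

By (9), $\mathbb P(\|X_{I(X)}-X\|>2U(X))\leq C(\log n)^{-\alpha}$. Consequently,

$$\mathbb E\min\big(1,\|X_{I(X)}-X\|^2\big)\leq C(\log n)^{1-\alpha}. \tag{19}$$

*Step 4: proof of (ii).* We use two properties of Hadamard spaces (Sturm, 2003). The Fréchet mean is $1$-Lipschitz for $\mathsf W_1$. The Fréchet function at $y$ exceeds its minimum by at least the squared distance from $y$ to the mean.

Fix $x$, and condition on the inputs and the trees. Let $\bar r$ be the Fréchet function of $\sum_iW_i(x)P_{X_i}$, and let $\bar y$ be its minimizer. The first property gives

$$d_{\mathcal Y}^2(\bar y,\phi^*(x))\leq C\sum_iW_i(x)\min\big(1,\|X_i-x\|^2\big)^\beta.$$

For the noise, we use a stability argument, as in Schötz (2026). Replace $Y_i$ by a conditionally independent copy $Y_i'$, and let $F_n^{(i)}(x)$ be the new prediction. It lies within $DW_i(x)$ of $F_n(x)$. Hence

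$$\begin{aligned}\mathbb E\big[\bar r(F_n(x))-r_n(x,F_n(x))\big]&=\sum_iW_i(x)\,\mathbb E\big[d_{\mathcal Y}^2(Y_i',F_n(x))-d_{\mathcal Y}^2(Y_i',F_n^{(i)}(x))\big]\\&\leq2D^2\sum_iW_i(x)^2.\end{aligned}$$

Also $\mathbb Er_n(x,F_n(x))\leq\mathbb Er_n(x,\bar y)=\bar r(\bar y)$. The second property then gives $\mathbb Ed_{\mathcal Y}^2(F_n(x),\bar y)\leq2D^2\sum_iW_i(x)^2$. Removing the conditioning, we obtain

$$\rho_n(F_n,x)\leq C\,\mathbb E\min\big(1,\|X_{I(x)}-x\|^2\big)^\beta+C\,\mathbb E\sum_iW_i(x)^2.$$

We integrate over $x$ and conclude with (19), Jensen's inequality, (1) and part (i).

*Step 5: proof of (iii).* Let $N=\lceil2\log n\rceil$ and $\varrho^2=e^{-2}N\lambda_N\asymp(\log n)^{1-\alpha}$. The first $N$ principal components of $X$ have density at most $(2\pi\lambda_N)^{-N/2}$. The unit ball of $\mathbb R^N$ has volume at most $(2\pi e/N)^{N/2}$. So, for every $x$,

$$\mathbb P(\|X-x\|\leq\varrho)\leq\Big(\frac{e\varrho^2}{N\lambda_N}\Big)^{N/2}\leq\frac1n.$$

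Let $\gamma$ be a unit speed geodesic of positive length in $\mathcal Y$. For $n$ large, the two models

$$Y=\gamma(0)\qquad\text{and}\qquad Y=\gamma\big(K_0(\varrho-\|X-x\|)_+^\beta\big)$$

belong to $\mathcal P$. They produce the same sample with probability at least $(1-1/n)^n\geq1/4$. Their regression functions at $x$ are at distance $K_0\varrho^\beta$. Hence every estimator has risk at least $K_0^2\varrho^{2\beta}/16$ in one of them. ∎
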